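# Causal Impulse Response Estimators Are Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local projection (LP) on an observed shock estimates a number in the convex hull of the shock's causal effects, whatever the data generating process. I prove a converse. A moment condition for a stationary time series respects bounds on the effects if and only if it is a generalized LP, up to a control term and a telescoping term. Every smooth estimator with the convex hull property therefore has the influence function of such an LP wherever the effect is homogeneous. Two consequences follow for vector autoregressions (VARs). No smooth impulse response from a least-squares threshold, smooth transition or quadratic VAR has the property once the horizon reaches the delay of the nonlinearity. And among all analytic functions of the moments used by the backshifted VAR, only the LP estimand has it for a given state.

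## 1 Introduction

Let $X_t$ be an observed shock, $Y_{t+h}$ a later outcome and $S_{t-1}$ the state of the economy when the shock arrives. With a discrete state, the state-dependent local projection (LP, Jordà 2005) has the estimand

$$\beta^h(s)=\frac{\mathbb E[Y_{t+h}X_t\mid S_{t-1}=s]}{\mathbb E[X_t^2]}.\tag{1}$$

Winkler (2026) holds estimands to a minimal standard: they should lie in the convex hull of the effects that the shock can have. I call such estimands *causal*. He shows that (1) is causal and that two conventional estimands from state-dependent vector autoregressions (VARs) are not. He also constructs a 'backshifted' VAR that is causal up to its lag order, because it reproduces (1).

This leaves open whether anything else is causal. One could fit a richer VAR, simulate generalized impulse responses that let the shock move the state, or combine the VAR's moments in a new way. Checking such proposals one at a time cannot show whether the guarantee is special to LPs. This paper determines the whole class.

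First, I characterize all moment conditions that respect bounds on causal effects. The condition may involve any variables over any finite number of dates. After removing terms that have mean zero in every economy, it must take the form

$$\mathbb E\,\varphi(Y_{t+h}-\theta X_t,\;X_t,\;H_t)=0.\tag{2}$$

Here $H_t$ contains only pre-shock data and later shocks, and $\varphi$ is centered in $X_t$ and satisfies a monotonicity condition. These are LPs in a broad sense that includes weighted, quantile and Huber regressions. It follows that every smooth causal estimator has an influence function of this form wherever the effect of interest is homogeneous.

Second, I show that nonlinear VARs fail as a class. Suppose a least-squares VAR contains a regressor that is nonlinear in its most recent endogenous argument, dated at most $h$ periods back. Then no smooth response computed from it is causal at horizon $h$. Adding lags or regressors does not help, and neither does simulating the evolution of the state.

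Third, I show that backshifting is necessary. The only causal analytic function of the moments of a conventional state-dependent VAR is the *unconditional* LP. The only analytic function of the backshifted moments that is causal for state $s$ is (1). These are exact identities in every economy.

*Literature.* Existing results on impulse responses examine given estimators. Rambachan and Shephard (2025) and Kolesár and Plagborg-Møller (2025) treat linear LPs, building on Yitzhaki (1996). Plagborg-Møller and Wolf (2021) link LPs to linear VARs. Gonçalves et al. (2024), David et al. (2026) and Winkler (2026) treat state dependence. Vianna (2026) compares LPs instrumented by monotone transformations of the shock, a subfamily of (2). I know of no earlier converse.

The closest necessity results concern instrumental variables in cross sections (Blandhol et al. 2022; Andrews et al. 2025). Equation (2) has the form of the g-estimating equations of Robins (1994), and the failure of nonlinear VARs is related to the null paradox of Robins and Wasserman (1997). The present problem differs in that only one horizon is restricted, the restriction is an inequality, and stationarity lets moments at different dates cancel. I handle the cancellation with the martingale decomposition of Gordin (1969). The resulting statement is in the spirit of Livšic (1972).

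*Outline.* Section 2 introduces a running example. Section 3 states the characterization, Section 4 applies it to VARs and Section 5 concludes. All proofs are in the appendices.

## 2 A Running Example and the Main Idea

Generalized impulse responses (Koop, Pesaran and Potter 1996) account for the effect of the shock on the state, so they might seem to repair the state-dependent VAR. They do not.

**Example.** Let $X_t=\pm1$ with equal probability. Let $N_t$ and $E_t$ be standard normal, with all variables independent of each other and over time. The researcher observes $X_t$ and

$$R_t=(1+\alpha X_t)N_t,\qquad Y_t=N_{t-1}^2+E_t,\qquad \alpha=\tfrac12 .$$

The shock has no effect on $Y$ at any horizon, and the LP estimand is zero.

The researcher fits a VAR whose coefficients are linear in the state $R_{t-1}$. The regressors are $1,X_t,X_{t-1},Y_{t-1},R_{t-1}$ and their products with $R_{t-1}$. All coefficients in the equation for $R_t$ are zero. In the equation for $Y_t$, independence and the symmetry of $N_{t-1}$ leave only the constant, $R_{t-1}^2$ and $X_{t-1}$. Since

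$$\mathbb V[R_t^2]=\tfrac{49}{8},\quad \operatorname{Cov}[R_t^2,X_t]=1,\quad \operatorname{Cov}[Y_{t+1},R_t^2]=\tfrac52,\quad \operatorname{Cov}[Y_{t+1},X_t]=0,$$

the fitted equation is

$$Y_t=\text{constant}+\tfrac{20}{41}\left(R_{t-1}^2-X_{t-1}\right)+e_t .$$

With residuals drawn independently of the shock, the generalized response at $h=1$ is $-20/41$ per unit of shock, after every history.

The VAR errs because it relies on $\mathbb E[X_tR_t^2]$, which links the shock to a post-shock variable other than $Y_{t+1}$. The shock can move such a moment without moving the outcome.

Linear VARs use such moments too, but there they cancel. Suppose $Y_t$ has mean zero and first autocorrelation $r$, and is unrelated to a unit-variance shock. The one-period response of a one-lag VAR has influence function

$$(Y_t-rY_{t-1})(rX_t+X_{t-1})=\underbrace{Y_tX_{t-1}}_{\text{LP}}\;\underbrace{-\,r^2Y_{t-1}X_t}_{\text{control}}\;+\;\underbrace{r\,(Y_tX_t-Y_{t-1}X_{t-1})}_{\text{telescoping}} .\tag{3}$$

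The main result is that this three-part structure is the only way to be causal.

## 3 Causal Estimands and Local Projections

### 3.1 Econometric Framework

The data are $W_t=(X_t,Z_t)$ with $Z_t=(Y_t,R_t)$. The vector $R_t$ collects all other variables, continuous or discrete. The state $S_t\in\mathcal S$ is a given function of $R_t$.

Fix a shock distribution $F$ with mean zero and variance $\sigma^2>0$. Fix also a probability measure $\rho$ for $R_t$, whose only role is to specify null sets. Both have finite moments of all orders. Write $\nu=N(0,1)\otimes\rho$.

**Assumption 1.** (i) The $X_t$ are i.i.d. with law $F$. They are independent of a random element $U$ that collects all other disturbances at all dates, and $Z_t=G_t(X_t,X_{t-1},\ldots;U)$ for measurable functions $G_t$. (ii) The process $W_t$ is strictly stationary with finite moments of all orders. Every finite stretch of it has a strictly positive density with respect to the product of copies of $F\otimes\nu$.

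I call any such process an *economy*. Its dynamics are otherwise unrestricted, and the state may respond to the shock. A mixture $(1-\varepsilon)P+\varepsilon Q$ of economies is an economy, with the label included in $U$. Fixing $F$ and requiring densities shrinks the class, which only strengthens the necessity results below.

Let $Y_{t+h}(x)$ be the outcome obtained by replacing $X_t$ with $x$. Fix a horizon $h\ge0$ and a set of states $\mathcal A\subseteq\mathcal S$ of positive probability. Let $\mathcal P_+(\theta)$ be the set of economies in which, for all $t$,

$$x\mapsto Y_{t+h}(x)-\theta x\quad\text{is nondecreasing, almost surely on }\{S_{t-1}\in\mathcal A\}.$$

In these economies, every effect in $\mathcal A$ is at least $\theta$. Define $\mathcal P_-(\theta)$ with 'nonincreasing' instead, and let $\mathcal P_0(\theta)=\mathcal P_+(\theta)\cap\mathcal P_-(\theta)$. I call economies in $\mathcal P_0(\theta)$ *homogeneous*. Effects at other horizons, in other states and on other variables remain arbitrary in them.

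An estimand $T$ is a function of the law of the observed process. It is **causal for $\mathcal A$** if, for every $\theta$,

$$T\ge\theta\ \text{ on }\mathcal P_+(\theta)\qquad\text{and}\qquad T\le\theta\ \text{ on }\mathcal P_-(\theta).$$

This is Winkler's convex hull requirement. Its weakest version is $\mathcal A=\mathcal S$.

A *moment function* $m_t$ is a time-invariant Borel function of finitely many consecutive observations that is bounded by a polynomial. Identities between moment functions are understood up to null sets, which all economies share. The estimand $T$ has *influence function* $m$ at $P$ if $m$ is a moment function and

$$T\big((1-\varepsilon)P+\varepsilon Q\big)=T(P)+\varepsilon\,\mathbb E_Q[m_t]+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0,\text{ for every economy }Q.\tag{4}$$

Every differentiable function of the means of finitely many moment functions satisfies (4).

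### 3.2 Local Projection Scores

For a finite $L\ge1$, let $H_t=(W_{t-L},\ldots,W_{t-1},X_{t+1},\ldots,X_{t+h})$. An **LP score** is a polynomially bounded Borel function $\varphi(y,x,H)$ such that, up to null sets:

- **(S1)** $\int\varphi(y,x,H)\,dF(x)=0$.
- **(S2)** $\varphi=0$ whenever the pre-shock state recorded in $H$ lies outside $\mathcal A$.
- **(S3)** For every $c$, the map $y\mapsto\int_{x>c}\varphi(y,x,H)\,dF(x)$ is nondecreasing.

A **control term** is a moment function $a_t=a(X_t,W_{t-1},\ldots,W_{t-L})$ that integrates to zero over $X_t\sim F$.

The leading scores are products $\mathbb I[S_{t-1}\in\mathcal A]\,\zeta(x,H)\,\psi(y,H)$, where $\zeta$ is centered and nondecreasing in $x$ and $\psi$ is nondecreasing in $y$. Inserting $\zeta=x$ and $\psi=y$ into (2) gives least squares. A step function $\psi$ gives a quantile LP, and a clipped linear one gives a Huber LP. The slope of $\psi$ weights effects by the level of the outcome, as in Athey et al. (2023).

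### 3.3 The Converse

**Proposition 1.** *Fix $\theta$ and a moment function $m$. The following are equivalent.*

*(i) $\mathbb E_Q[m_t]\ge0$ for all $Q\in\mathcal P_+(\theta)$, and $\mathbb E_Q[m_t]\le0$ for all $Q\in\mathcal P_-(\theta)$.*

*(ii) There are an LP score $\varphi$, a control term $a$ and a moment function $g$ such that*

$$m_t=\varphi(Y_{t+h}-\theta X_t,X_t,H_t)+a_t+g_t-g_{t-1}.\tag{5}$$

*Moreover, $\mathbb E_Q[m_t]=0$ for all $Q\in\mathcal P_0(\theta)$ if and only if (5) holds with a function $\varphi$ that satisfies (S1) and (S2).*

Appendix A contains the proof. Write $\varphi_t$ for the first term in (5). Of all endogenous variables dated $t$ or later, only $Y_{t+h}$ enters $\varphi_t+a_t$. Intermediate outcomes, intermediate states and other variables must all cancel, as they do in (3).

To pass to estimands, say that $T$ has *no composition reversal* at $P$ if the following holds with $\theta=T(P)$. Mixing a small enough share of any $Q\in\mathcal P_+(\theta)$ into $P$ does not lower $T$, and mixing in a small enough share of any $Q\in\mathcal P_-(\theta)$ does not raise it. The estimand (1) has this property at every economy.

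**Proposition 2.** *Let $T$ have influence function $m$ at $P$, and let $\theta=T(P)$. Suppose that either*

*(a) $T$ is causal for $\mathcal A$ and $P$ is homogeneous, or*

*(b) $P$ is any economy and $T$ has no composition reversal at $P$.*

*Then $m$ has the form (5) with an LP score $\varphi$, and $\mathbb E_P[\varphi_t]=0$. Any estimator with $\hat T_n-\theta=n^{-1}\sum_{t=1}^n m_t+o_P(n^{-1/2})$ satisfies*

$$\sqrt n\,(\hat T_n-\theta)=\frac1{\sqrt n}\sum_{t=1}^n(\varphi_t+a_t)+o_P(1).$$

Appendix B contains the proof.

**Remark 1.** Finite memory is not essential. Both propositions extend to series $m_t=\sum_{q\ge0}m_t^{(q)}$, where $m_t^{(q)}$ depends on $W_{t-q},\ldots,W_t$ and is bounded by $C\lambda^q(1+\sum_{i=0}^q|W_{t-i}|^K)$ for constants $C$, $K$ and $\lambda<1$. The functions $\varphi_t$, $a_t$ and $g_t$ are then limits of functions of the stated types, in $L^2$ of every economy. Appendix A proves this as well.

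### 3.4 Discussion: How Much Does the Converse Say?

Homogeneity cannot be dropped from part (a). For two states $s,s'\in\mathcal A$, consider $w\beta^h(s)+(1-w)\beta^h(s')$, where $w\in[0,1]$ is any smooth function of any moments. This estimand is causal. Its influence function contains that of $w$, multiplied by $\beta^h(s)-\beta^h(s')$. Post-shock data can thus be used to choose among LPs when these disagree. Proposition 2 says that when there is nothing to choose, such data can make no first-order contribution beyond (5).

Winkler (2026, Remark 3) leaves open how to condition on a state that the shock itself moves. Proposition 1 excludes such states from the weights. In fact, no estimand of any kind lies in the hull of the marginal effects given such a state. For i.i.d. standard normal $N_t$ and $N_t'$, let

$$R_t=N_t\cos(\alpha X_t)-N_t'\sin(\alpha X_t),\qquad Y_{t+h}=N_t\sin(\alpha X_t)+N_t'\cos(\alpha X_t).$$

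The observed law is the same for every $\alpha$, and the state is statistically independent of the shocks. Yet $\partial Y_{t+h}/\partial X_t=\alpha R_t$. On the event $R_t>1$, all marginal effects exceed $1$ if $\alpha=1$, and all are below $-1$ if $\alpha=-1$. This is an instance of the non-identification mechanism in Kasy (2022).

## 4 Consequences for Vector Autoregressions

### 4.1 Nonlinear VARs

Let $\rho$ be equivalent to Lebesgue measure, and write $\boldsymbol Z_{t-1}=(Z_{t-1},\ldots,Z_{t-p})$. Consider the population least-squares regression

$$Z_t=A\,f(\boldsymbol Z_{t-1})+\sum_{k=0}^pX_{t-k}\,B_k\,f_k(\boldsymbol Z_{t-1})+e_t .\tag{6}$$

Each of $f,f_0,\ldots,f_p$ is a vector of linearly independent, polynomially bounded Borel functions. This covers interacted VARs and VARs with polynomial terms in $\boldsymbol Z_{t-1}$. It also covers threshold and smooth transition VARs with a given transition function, which may depend on lagged outcomes.

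Call an economy *inert* if $Z$ does not depend on the shocks at all. In an inert economy, $B=(B_0,\ldots,B_p)$ is zero.

**Assumption 2.** For every inert $P$ there is a nonzero linear functional $\Lambda$ such that, for every economy $Q$ and with $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$,
$$T(P_\varepsilon)=\Lambda\big(B(P_\varepsilon)\big)+o(\varepsilon).$$

This is what I mean by a smooth response computed from (6). Any response of the fitted model is zero when $B=0$, whatever the value of $A$ and the distributions of residuals and histories. If it is differentiable, only its derivative in $B$ remains. That derivative is nonzero when $p\ge h$ and $f_h$ includes a constant, since the corresponding coefficient moves the response one for one. Fixed-state and moving-state responses are differentiable because they are polynomials in the coefficients. Generalized responses simulated with Gaussian errors are differentiable even in threshold models, because the density of the simulated path is smooth in the parameters.

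**Proposition 3.** *Let $1\le d\le\min(h,p)$. Suppose some linear combination of the entries of $f$ is a function $f^\circ(Z_{t-d},\ldots,Z_{t-p})$ that, for almost every value of the deeper lags, is not almost everywhere affine in $Z_{t-d}$. If $T$ satisfies Assumption 2, there is an economy in which $X_t$ has no effect on $Y_{t+h}$ in any state and yet $T\neq0$. In particular, $T$ is not causal for any $\mathcal A$.*

Appendix C contains the proof. A regime-specific intercept with delay $d$, a logistic transition weight and a squared lag each qualify as $f^\circ$. Adding regressors preserves the hypothesis, so no finite enlargement of the model is causal.

**Example (continued).** The economy with $\alpha=0$ is inert. There, the generalized response has influence function $(Y_t-R_{t-1}^2)X_{t-1}$. Unlike in (3), the term $R_{t-1}^2X_{t-1}$ has nothing to telescope against. Proposition 1 then guarantees an economy with zero effect in which this function has a nonzero mean, and $\alpha=1/2$ is one.

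**Remark 2.** The nonlinearity of $f$ is what matters. State dependence is harmless when it enters only through $x_t=X_t\iota(S_{t-1})$, where $\iota$ is the vector of indicators of a finite state. Regress $Z_t$ on a constant, $Z_{t-1},\ldots,Z_{t-p}$ and $x_t,\ldots,x_{t-p}$, with coefficients $A_j$ and $B_k$. Because $x_t$ is uncorrelated with the past, the normal equations give $\Theta_k=\sum_jA_j\Theta_{k-j}+B_k$ for $0\le k\le p$, where $\Theta_k=\mathbb E[Z_{t+k}x_t']\mathbb E[x_tx_t']^{-1}$. The model's responses obey the same recursion, so they equal (1). This is the argument of Plagborg-Møller and Wolf (2021) applied to $x_t$. Debortoli et al. (2020) use VARs of a similar form.

### 4.2 Why Backshifting Is Necessary

One might still hope to use the moments of a state-dependent VAR in some way other than iterating the model. Let $\mathcal S$ be finite, with every state having positive probability, and let $w_t=(1,W_t',\ldots,W_{t-p}')'$. Let $\mu_d(P)$ collect the matrices

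$$\mathbb E_P\big[w_tw_t'\,\mathbb I[(S_t,\ldots,S_{t-d})=\boldsymbol s]\big],\qquad \boldsymbol s\in\mathcal S^{d+1},$$

together with the probabilities of all state paths of some fixed length. Winkler's fixed-state and moving-state estimands are rational functions of $\mu_1$. His backshifted estimand is a rational function of $\mu_{h+1}$.

**Proposition 4.** *Let $T(P)=\tau(\mu_d(P))$, where $\tau$ is real analytic on an open set containing the moment vectors of all economies.*

*(a) If $d\le h$ and $T$ is causal for $\mathcal S$, then $T=\mathbb E[Y_{t+h}X_t]/\sigma^2$ in every economy.*

*(b) If $d\le h+1$ and $T$ is causal for $\{s\}$, then $T=\beta^h(s)$ in every economy.*

Appendix D contains the proof. By part (a), at any horizon $h\ge1$, an analytic estimand built from conventional state-dependent VAR moments either ignores the state or can leave the hull of all effects.

An estimand that is causal for $\{s\}$ is also causal for $\mathcal S$. With $d\le h$ it would have to equal both LPs, which is impossible when there are at least two states. The state must therefore be shifted back at least $h+1$ periods. With exactly $h+1$ lags of the state, the backshifted estimand is the unique solution.

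## 5 Conclusion

The convex hull guarantee characterizes local projections. A smooth estimator that has it may reweight histories, transform the shock, use a robust loss and control for later shocks. In a homogeneous economy it cannot, to first order, learn from the path that the endogenous variables take between the shock and the outcome. Linear and backshifted VARs are causal up to their lag order because their use of that path cancels. In the nonlinear VARs of Proposition 3 it cannot cancel.

The results take the shock to be observed and leave the rest of the economy unrestricted. Knowing that the state is exogenous, or that the dynamics are Markov, would admit further estimators. Characterizing those classes, and the class for shocks measured by a proxy, remains open.

## Appendix A: Proof of Proposition 1

Write $\xi_t=Y_t-\theta X_{t-h}$ and $V_t=(\xi_t,R_t)$. Moment functions of $W$ are moment functions of $(X,V)$, and conversely. Shifting a moment function in time changes it by a term of the form $g_t-g_{t-1}$, so dates may be shifted freely in (5).

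Let $P^*\in\mathcal P_0(\theta)$ be the economy in which the $V_t$ are i.i.d. with law $\nu$, independently of the shocks. Under $P^*$, conditional expectations $\mathbb E^*$ integrate out independent coordinates, so they map moment functions to moment functions. A function is *centered* in a coordinate if it integrates to zero over it. Let $\mathcal F_t=\sigma(X_i,V_i:i\le t)$.

**Necessity.** Steps 1–3 use only that $\mathbb E_Q[m_t]=0$ on $\mathcal P_0(\theta)$, which (i) implies. Take $m_t$ to be a function of $(X_i,V_i)_{t-q\le i\le t}$ with $q\ge h+1$.

*Step 1: martingale decomposition.* Define

$$\tilde g_t=\sum_{j=1}^q\mathbb E^*[m_{t+j}\mid\mathcal F_t],\qquad M_t=m_t+\tilde g_t-\tilde g_{t-1}.$$

Then $M_t$ depends on dates $t-q,\ldots,t$, and

$$\mathbb E^*[M_t\mid\mathcal F_{t-1}]=\mathbb E^*[m_{t+q}\mid\mathcal F_{t-1}]=\mathbb E^*[m_t]=0 .$$

Hence $a_t=\mathbb E^*[M_t\mid\mathcal F_{t-1},X_t]$ is a control term. The remainder

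$$D_t=M_t-a_t=\sum_{j=0}^q\Big(\mathbb E^*[m_{t+j}\mid\mathcal F_t]-\mathbb E^*[m_{t+j}\mid\mathcal F_{t-1},X_t]\Big)\tag{7}$$

is centered in $V_t$, and $m_t=D_t+a_t-\tilde g_t+\tilde g_{t-1}$. In any economy $Q$, the shock is independent of the past and the data are stationary. Therefore $\mathbb E_Q[m_t]=\mathbb E_Q[D_t]$.

*Step 2: test economies.* Divide time into blocks of length $\ell=q+h+1$, with a uniformly random phase. Label the dates of a block $-q-h,\ldots,0$. For $j=-h,\ldots,0$, let $\pi_j$ be a function of the block's variables up to date $j$. It takes values in $[1/2,3/2]$ and integrates to one over $V_j\sim\nu$. Set $\pi_j=1$ for $j<-h$.

Within each block, draw the $V_j$ successively with conditional density $\pi_j$ relative to $\nu$. To do so, first obtain $\xi_j$ by applying the quantile function of the marginal density $\bar\pi_j=\int\pi_j\,d\rho(R_j)$ to a new uniform variable. Then obtain $R_j$ from its conditional law, using another uniform variable. Put the phase and all uniform variables into $U$, and set $Y_t=\theta X_{t-h}+\xi_t$.

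The result $Q$ is stationary. Each finite stretch of $(X,V)$ has a density relative to $P^*$ that is bounded above and away from zero. So $Q$ is an economy. At dates where $\pi_j=1$, the mean of $D_j$ is zero, because $D_j$ is centered in $V_j$. Thus

$$\ell\,\mathbb E_Q[m_t]=\sum_{j=-h}^0\mathbb E^*[D_j\,\pi_{-h}\cdots\pi_j].\tag{8}$$

Call $\pi_j$ *neutral* if, on $\{S_{j-h-1}\in\mathcal A\}$, the marginal $\bar\pi_j$ depends only on $\xi_j$, on shocks other than $X_{j-h}$, and on $V_i$ with $i<j-h$. Replacing $X_{j-h}$ then leaves $\xi_j$ unchanged on that event. If all $\pi_j$ are neutral, then $Q\in\mathcal P_0(\theta)$ and (8) is zero. It is also zero after replacing $\pi_0$ by $1$, which removes just the last summand. Subtracting,

$$\mathbb E^*[D_0\,\pi_{-h}\cdots\pi_0]=0\qquad\text{whenever all }\pi_j\text{ are neutral.}\tag{9}$$

*Step 3: the arguments of $D_0$.* All test functions below are bounded, and all $\varepsilon$'s are small. First take $\pi_j=1$ for $j<0$, and let $u$ be any function of dates $-q,\ldots,0$.

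- The density $\pi_0=1+\varepsilon\big(u-\int u\,d\rho(R_0)\big)$ is neutral, since $\bar\pi_0=1$. By (9), $D_0-\int D_0\,d\rho(R_0)$ is orthogonal to every $u$. So $D_0$ does not depend on $R_0$, and it is therefore centered in $\xi_0$.
- The density $\pi_0=1+\varepsilon\,\mathbb I[S_{-h-1}\notin\mathcal A]\big(u-\int u\,d\nu(V_0)\big)$ is neutral. By (9), $D_0=0$ when $S_{-h-1}\notin\mathcal A$.

Next, let $\mathcal H$ collect the $X_i$ with $-q\le i\le0$ and $i\ne-h$, and the $V_i$ with $-q\le i<-h$. Take

$$\pi_0=1+\varepsilon_0\,b_0(\xi_0,\mathcal H),\qquad \pi_j=1+\varepsilon_j\,b_j(V_j)\,c_j(X_{-h})\quad(-h\le j<0),$$

with $b_0$ centered in $\xi_0$ and $b_j$ centered in $V_j$. All of these are neutral. For $j<0$ the reason is that $X_{-h}$ is not the shock $X_{j-h}$.

The left side of (9) is a polynomial in the $\varepsilon_j$ that vanishes near zero, so its coefficients vanish:

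$$\mathbb E^*\Big[D_0\,b_0(\xi_0,\mathcal H)\prod_{j\in J}b_j(V_j)\,c_j(X_{-h})\Big]=0\qquad\text{for all }J\subseteq\{-h,\ldots,-1\}.\tag{10}$$

Since $D_0$ is centered in $\xi_0$, equation (10) also holds for uncentered $b_0$.

By independence, the products in (10) with $J\ne\emptyset$ span a dense subspace of the orthogonal complement of $L^2(\xi_0,X_{-h},\mathcal H)$ in $L^2(\xi_0,X_{-h},\mathcal H,V_{-h},\ldots,V_{-1})$. Hence $D_0$ is a function of $(\xi_0,X_{-h},\mathcal H)$. The case $J=\emptyset$ shows that it is centered in $X_{-h}$.

For $L$ large enough, $\mathcal H$ is a function of $H_{-h}$. So $D_0=\varphi(\xi_0,X_{-h},H_{-h})$, where $\varphi$ satisfies (S1) and (S2). Together with Step 1, this gives (5).

*Step 4: monotonicity.* Now assume (i). Let $I$ and $I'$ be disjoint bounded intervals of positive length with $I$ to the left of $I'$, and let

$$b(y)=\frac{\mathbb I[y\in I']}{P^*(\xi_0\in I')}-\frac{\mathbb I[y\in I]}{P^*(\xi_0\in I)} .$$

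For $u\ge0$ and $\varepsilon>0$, take $\pi_0=1+\varepsilon\,u(\mathcal H)\,\mathbb I[X_{-h}>c]\,b(\xi_0)$, and $\pi_j=1$ otherwise. Raising $X_{-h}$ can only move mass from $I$ to $I'$. Every quantile of $\xi_0$ is thus nondecreasing in $X_{-h}$, and $Q\in\mathcal P_+(\theta)$. By (i) and (8),

$$\mathbb E^*\big[u(\mathcal H)\,b(\xi_0)\,\Phi_c(\xi_0,\mathcal H)\big]\ge0,\qquad \Phi_c=\int_{x>c}\varphi\,dF(x).$$

So, for almost every $\mathcal H$ and all such intervals with rational endpoints, the Gaussian average of $\Phi_c$ over $I'$ is at least its average over $I$. Shrinking the intervals to Lebesgue points gives (S3).

**Sufficiency.** The control and telescoping terms have mean zero in every economy. Let $\varphi^\delta$ be the convolution of $\varphi$ in $y$ with a mollifier of width $\delta$. It is smooth in $y$ with a polynomially bounded derivative. For almost every $H$, it satisfies (S1) and (S2) at every $y$. By (S3) for rational $c$ and dominated convergence, it also satisfies

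$$\int_{\mathcal B}\partial_y\varphi^\delta(y,x,H)\,dF(x)\ge0\tag{11}$$

for every $y$ and every upper half-line $\mathcal B$, with equality if $\mathcal B$ is $\mathbb R$ or empty.

Let $Q\in\mathcal P_+(\theta)$, and condition on $U$ and all shocks other than $X_t$. This fixes $H_t$ and the function $v(x)=Y_{t+h}(x)-\theta x$, while $X_t$ still has law $F$. If $S_{t-1}\notin\mathcal A$, then $\varphi^\delta=0$. Otherwise, write

$$\varphi^\delta(v(x),x,H_t)=\varphi^\delta(0,x,H_t)+\int\partial_y\varphi^\delta(y,x,H_t)\big(\mathbb I[y<v(x)]-\mathbb I[y<0]\big)\,dy .$$

Integrate over $x$. Fubini's theorem applies because all moments are finite, and (S1) gives

$$\int\varphi^\delta(v(x),x,H_t)\,dF(x)=\int\!\!\int_{\{x:\,v(x)>y\}}\partial_y\varphi^\delta(y,x,H_t)\,dF(x)\,dy .\tag{12}$$

Since $v$ is nondecreasing, (12) is nonnegative by (11). As $\delta\to0$, $\varphi^\delta\to\varphi$ almost everywhere, hence $Q$-almost surely, under a common polynomial bound. So $\mathbb E_Q[\varphi_t]\ge0$.

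For $Q\in\mathcal P_-(\theta)$, the sets in (12) are complements of upper half-lines, and the sign reverses. For $Q\in\mathcal P_0(\theta)$ they are $\mathbb R$ or empty, so (12) is zero without using (S3). $\square$

**Proof of Remark 1.** Apply Step 1 to each $m^{(q)}-\mathbb E^*[m^{(q)}]$ and sum, using $\mathbb E^*[m_t]=0$. The $q$th terms of $D$, $a$ and $\tilde g$ have $L^2$ norms bounded by $\lambda^q$ times a polynomial in $q$. This holds in every economy, and uniformly over test economies conditional on their phase.

Fix densities $\pi_j$ that depend on finitely many dates, and let the block length $\ell$ grow. The terms of $D_j$ whose windows fit inside the block contribute as in (8), and the rest vanish in the limit. Thus $\ell\,\mathbb E_Q[m_t]$ converges to the right side of (8). Equation (9) and the inequality in Step 4 follow.

Steps 3 and 4 then show that the conditional expectation under $P^*$ of $D_0$, given dates $-q,\ldots,0$, is an LP score for each $q>h$. By the same bounds, these scores converge to $D_0$ in $L^2$ of every economy. Sufficiency follows by taking limits, and Appendix B applies unchanged. $\square$

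## Appendix B: Proof of Proposition 2

Under (a), causality forces $T(P)$ to equal the homogeneous effect, so $P\in\mathcal P_0(\theta)$. A mixture of $P$ with any $Q\in\mathcal P_\pm(\theta)$ belongs to $\mathcal P_\pm(\theta)$. Causality then gives (b).

Under (b), equation (4) gives condition (i) of Proposition 1, and hence (5). Taking $Q=P$ in (4) shows that $\mathbb E_P[\varphi_t]=\mathbb E_P[m_t]=0$. Finally, $\sum_{t=1}^n(g_t-g_{t-1})=g_n-g_0=O_P(1)$. $\square$

## Appendix C: Proof of Proposition 3

Take $\theta=0$ and $\mathcal A=\mathcal S$, so that $V_t=Z_t$. Suppose, for a contradiction, that $T=0$ on $\mathcal P_0(0)$.

*Step 1: an inert economy whose fitted outcome equation is a nonzero multiple of $f^\circ$.* Use blocks of length $p+1$ with a random phase, independently of the shocks. Draw the first $p$ values of $Z$ independently from $\nu$. Draw the last one with conditional density

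$$1+\operatorname{sign}(Y_t)\,\frac{\gamma'f(\boldsymbol Z_{t-1})}{1+|f(\boldsymbol Z_{t-1})|},\qquad|\gamma|<\tfrac12,$$

relative to $\nu$. Then $\mathbb E[f(\boldsymbol Z_{t-1})Y_t]$ is a fixed positive multiple of $\mathbb E^*[ff'/(1+|f|)]\,\gamma$, and this matrix is positive definite. The matrix $\mathbb E[ff']$ is positive definite and polynomial in $\gamma$.

The outcome row of $A$ is therefore a smooth function of $\gamma$ that vanishes at zero and has an invertible derivative there. Its range contains a neighborhood of zero. So there is an inert economy $P$ whose fitted outcome equation is $\kappa f^\circ$, with $\kappa\ne0$.

*Step 2: the influence function.* Under $P$, the shocks are independent of $Z$. The second-moment matrix of the regressors in (6) is thus block diagonal. With $e_t=Z_t-A(P)f(\boldsymbol Z_{t-1})$, differentiating the normal equations gives

$$\frac{d}{d\varepsilon}B_k(P_\varepsilon)\Big|_{\varepsilon=0}=\mathbb E_Q\big[X_{t-k}\,e_t\,f_k(\boldsymbol Z_{t-1})'\big]\big(\sigma^2\,\mathbb E_P[f_kf_k']\big)^{-1}.$$

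By Assumption 2, $T$ has influence function

$$m_t=\sum_{k=0}^pX_{t-k}\,e_t'\,r_k(\boldsymbol Z_{t-1}),$$

where the entries of $r_k$ are linear combinations of those of $f_k$. Since $\Lambda\ne0$, not all $r_k$ vanish. Mixtures of $P$ with $Q\in\mathcal P_0(0)$ remain in $\mathcal P_0(0)$, so $\mathbb E_Q[m_t]=0$ for all such $Q$. By Proposition 1, (5) holds with (S1).

*Step 3: an identity for the endogenous variables.* Sum (5) over $|t|\le n$ for large $n$, multiply by $X_0$, and integrate out all shocks under $P^*$.

The two remaining $g$ terms do not involve $X_0$, so they contribute zero. For $t\neq0$, the terms $\varphi_t$ and $a_t$ are centered in $X_t$, so they also contribute zero. What is left is

$$\sum_{k=0}^pe_k'\,r_k(\boldsymbol Z_{k-1})=\psi(Y_h,Z_{<0})\tag{13}$$

for some function $\psi$, where $Z_{<0}$ denotes finitely many values before date $0$.

*Step 4: contradiction.* Let $k^*$ be the largest index with $r_{k^*}\ne0$. The left side of (13) is affine in $Z_{k^*}$ with slope $r_{k^*}(\boldsymbol Z_{k^*-1})$, so it depends on $Z_{k^*}$. The right side depends on no variable dated $0$ or later except $Y_h$.

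Hence $k^*=h$, and the slope has the form $(r(Z_{<0}),0,\ldots,0)'$, with $r\neq0$ on a set of positive measure. Subtract $rY_h$ from both sides of (13). The left side then does not depend on $Y_h$, so both sides equal some function $c(Z_{<0})$. This gives

$$\kappa\,r(Z_{<0})\,f^\circ(Z_{h-d},\ldots,Z_{h-p})=\sum_{k=0}^{h-1}e_k'\,r_k(\boldsymbol Z_{k-1})-c(Z_{<0}).$$

The left side involves no date after $h-d$. The same largest-index argument shows that $r_k=0$ for $h-d<k<h$. The right side is then affine in $Z_{h-d}$.

Since $h-d\ge0$, the factor $r$ does not involve $Z_{h-d}$. So $f^\circ$ is affine in its first argument for a set of deeper lags of positive measure. This contradicts the hypothesis. $\square$

## Appendix D: Proof of Proposition 4

Let $\mathcal A=\mathcal S$ in part (a) and $\mathcal A=\{s\}$ in part (b). Fix any economy $P$, and set

$$\theta=\mathbb E_P[Y_{t+h}X_t\mid S_{t-1}\in\mathcal A]/\sigma^2,\qquad \mathcal K=\{\mu_d(Q):Q\in\mathcal P_0(\theta)\}.$$

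The set $\mathcal K$ is nonempty and convex, and $\tau=\theta$ on $\mathcal K$ by causality.

*Step 1: $\mu_d(P)$ lies in the affine hull of $\mathcal K$.* Take any affine function that vanishes on $\mathcal K$. Its value at $\mu_d(Q)$ is $\mathbb E_Q[m_t]$ for a moment function $m_t$. This function is the sum of a function of the states and a polynomial of degree at most two in $(X,V)$ whose coefficients depend on $S_t,\ldots,S_{t-d}$.

Steps 1–3 of Appendix A apply to $m$, so $D_0$ is centered in both $\xi_0$ and $X_{-h}$. Let $\Delta$ be the operation of centering in these two coordinates. It commutes with the conditional expectations in (7) and annihilates functions that do not involve $\xi_0$. Hence

$$D_0=\Delta D_0=\sum_{j=0}^q\mathbb E^*[\Delta m_j\mid\mathcal F_0].$$

The only monomial of degree at most two that survives $\Delta$ is $\xi_0X_{-h}$. Its coefficient in $m_j$ depends on $S_j,\ldots,S_{j-d}$. Therefore

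$$D_0=c(S_0,\ldots,S_{-d})\,\xi_0X_{-h}$$

for some function $c$. By Step 3 of Appendix A, $c$ does not depend on $S_{-h},\ldots,S_0$, and it vanishes when $S_{-h-1}\notin\mathcal A$. In both (a) and (b), it follows that $c$ is a constant $\bar c$ times $\mathbb I[S_{-h-1}\in\mathcal A]$. By the choice of $\theta$,

$$\mathbb E_P[m_t]=\bar c\;\mathbb E_P\big[(Y_{t+h}-\theta X_t)X_t\,\mathbb I[S_{t-1}\in\mathcal A]\big]=0 .$$

Every affine function that vanishes on $\mathcal K$ thus vanishes at $\mu_d(P)$, which proves the claim.

*Step 2: analytic continuation.* Choose $Q\in\mathcal P_0(\theta)$ with $\mu_d(Q)$ in the relative interior of $\mathcal K$. By Step 1, the point $(1-\varepsilon)\mu_d(Q)+\varepsilon\mu_d(P)$ lies in $\mathcal K$ for all small $\varepsilon\ge0$, so $\tau$ equals $\theta$ there.

Every point of this segment is the moment vector of a mixture, so $\tau$ is analytic along it. It therefore equals $\theta$ on the whole segment. At $\varepsilon=1$, this gives $T(P)=\theta$. $\square$
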